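# Online Load Balancing on Random Pairs: Tight Bounds for Arbitrary Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokens are placed on $n$ nodes whose loads differ by at most $\Delta\ge3$. In every step, a uniformly random pair of nodes may redistribute its tokens. Berenbrink, Friedetzky, Kaaser, and Kling showed that splitting them evenly reduces the discrepancy to at most $2$ in $O(n\log n+n\log\Delta)$ steps. We prove a lower bound for every rule that does not know the future pairs, including centralized rules with unlimited memory. The best possible worst-case expected time is $n\ln(n\Delta^2)\pm O(n+\ln^2\Delta)$. In this measure, no rule beats even splitting by more than $O(n)$ steps if $\ln\Delta\le\sqrt n$, or by more than a factor $1+o(1)$ if $\ln\Delta=o(n)$. For all $\Delta\ge3$, the best possible time is $\Theta(\min\{n\log(n\Delta),n^2\})$.

## 1 Introduction

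In the load balancing process of Berenbrink, Friedetzky, Kaaser, and Kling [4], two random nodes meet in each step and share their tokens as evenly as they can. With high probability, all loads are within $1$ of the rounded average after $O(n\log n+n\log\Delta)$ steps, where $\Delta$ is the initial discrepancy. This rule uses very little information. A rule that knows the average could give one node exactly its final load. A rule that sees all loads could also create surpluses and deficits of equal size, so that they cancel when they meet. One might expect such rules to shrink or remove the term $n\log\Delta$.

We show that they gain almost nothing unless $\Delta$ is exponential in $n$. For $3\le\Delta\le e^{\sqrt n}$, every online rule needs $n\ln(n\Delta^2)-O(n)$ expected steps on a worst-case input, and even splitting needs at most $n\ln(n\Delta^2)+n+1$. The whole possible gain is thus a constant number of interactions per node. The leading constant of even splitting remains optimal as long as $\ln\Delta=o(n)$. For $\ln\Delta=\Omega(n)$ the optimal time is $\Theta(n^2)$, no matter how large $\Delta$ is.

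**Related Work.** Earlier analyses fix the rule to be even splitting. The conference version [5] of [4] states that its bound is asymptotically tight for that rule. Mocquard, Robin, Sericola, and Anceaume [8] obtained explicit constants in the upper bound through a coupling. Lemma 7 below is a version of their result, and we do not claim it as new. On general graphs, Sauerwald and Sun [9] reached constant discrepancy on regular graphs within the spectral time bound. Berenbrink et al. [3] improved this to discrepancy $3$ on all connected graphs. For arbitrary rules in our model, the only earlier lower bound we know is the coupon collector bound $\Omega(n\log n)$, which does not grow with $\Delta$.

For divisible loads, the expected squared distance from the average contracts at an exactly known rate; see Aldous and Lanoue [1] and Chatterjee, Diaconis, Sly, and Zhang [7]. The latter also point out that averaging two entries decreases every symmetric convex function, a fact we use. Our potential is a Luxemburg norm built from the "Fair" loss function of robust statistics. Its choice was guided by the special role of the second and third moments in the mean-field averaging dynamics, known from work on granular gases [2].

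Closest in spirit is the work of Bramas, Masuzawa, and Tixeuil [6] on aggregating data at a sink under the same random scheduler. They prove that this takes $\Theta(n^2)$ expected steps online and $\Theta(n\log n)$ steps if future pairs are known. Our $O(n^2)$ rule adapts their Gathering algorithm. Their lower bound uses that the last step requires one specific pair, an argument that does not apply when discrepancy $2$ is allowed. Their offline bound shows that our restriction to online rules is necessary: knowing the future, one can collect all tokens at one node and hand them out again in $O(n\log n)$ steps, for every $\Delta$.

### 1.1 Model and Notation

There are $m$ tokens on $n$ nodes, and $\ell(t)\in\mathbb N_0^n$ is the load vector after $t$ steps. We write $\varnothing=m/n$ for the average and $x_u(t)=\ell_u(t)-\varnothing$ for the deviation of node $u$. The *discrepancy* is the maximum load minus the minimum load. Each step consists of two actions.

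1. Two distinct nodes $u,v$ are drawn uniformly at random, independently of the past.
2. An *online rule* replaces $\ell_u,\ell_v$ by any two non-negative integers with the same sum.

The rule may use the entire history, all current loads, and private random bits. It has no information about future pairs. *Even splitting* gives $\lceil(\ell_u+\ell_v)/2\rceil$ tokens to $u$ and the rest to $v$.

Let $T$ be the first time at which the discrepancy is at most $2$. The *worst-case expected time* of a rule is the supremum of $\mathbb E[T]$ over all initial vectors of discrepancy at most $\Delta$, with any number of tokens. We denote it by $T^{\rm even}(n,\Delta)$ for even splitting, and we write $T^*(n,\Delta)$ for its infimum over all online rules.

The goal in [4], *almost perfect balance*, is that all loads are within $1$ of the rounded average. This implies discrepancy at most $2$, and our upper bounds achieve it. All our results therefore hold for both goals.

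Our hard input is the *split vector*. With $q=\lfloor(\Delta-1)/2\rfloor$, it has $\lfloor n/2\rfloor$ nodes of load $0$ and $\lfloor n/2\rfloor$ nodes of load $2q+1$. If $n$ is odd, the remaining node has load $q$. Its average is $q+\lfloor n/2\rfloor/n$.

Throughout, $\Delta\ge3$ is an integer, $n$ exceeds a suitable absolute constant, and all hidden constants are absolute. We write $z^+=\max\{z,0\}$.

## 2 Analysis

The lower bound has two phases. In Phase 1 we show that, for $\ln\Delta=o(n)$, every rule needs about $2n\ln\Delta$ steps to bring the total deviation of the split vector down to $O(n)$. In Phase 2 we show that removing the remaining surplus costs about $n\ln n$ further steps. Section 2.3 supplies the upper bounds. Together they give the following theorem.

**Theorem 1.**

- (a) $\;n\ln(n\Delta^2)-O(n+\ln^2\Delta)\le T^*(n,\Delta)\le T^{\rm even}(n,\Delta)\le n\ln(n\Delta^2)+n+1$.
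- (b) $\;T^*(n,\Delta)=\Theta(\min\{n\ln(n\Delta),\,n^2\})$.
- (c) If $n$ is not a power of two, then $T^{\rm even}(n,\Delta)=\Omega(n\ln\Delta)$.

By (b) and (c), even splitting is suboptimal by an unbounded factor when $\ln\Delta=\omega(n)$ and $n$ is not a power of two. The range $\ln\Delta=o(n)$ of its optimality is thus essentially the largest possible. The main work is the following tail bound.

**Theorem 2.** There is a constant $C$ such that, for every online rule and every $\gamma\ge0$,
$$
\Pr\big[T\le\tau-\gamma n-C\sqrt n\ln\Delta\big]\le C\Big(e^{-\gamma/3}+\frac{\ln\Delta}{n}\Big)
$$
in each of the following cases:

- (a) $\ell(0)$ is the split vector and $\tau=n\ln(n\Delta^2)$;
- (b) $\ell(0)$ is any vector of discrepancy exactly $\Delta$ and $\tau=2n\ln(\Delta/n)$.

If $\ln\Delta$ is both $\omega(\ln n)$ and $o(n)$, case (b) shows that *every* input of discrepancy $\Delta$ requires $(2-o(1))\,n\ln\Delta$ steps with probability $1-o(1)$. Even splitting matches this by Lemma 7.

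### 2.1 Phase 1: A Potential for Arbitrary Splits

No rule can reduce the expectation of the potential $\Phi=\sum_u x_u^2$ of [4] faster than exact averaging does. This does not bound $T$, since the expectation may come from rare runs. Indeed, the rule of Lemma 8 finishes in $O(n^2)$ expected steps for every $\Delta$.

We therefore bound the expected *reciprocal* of a norm of $x$. The norm treats small deviations quadratically and large ones linearly, so splitting a single large deviation changes it only slightly. Define
$$
g(z)=|z|-\ln(1+|z|),\qquad \rho(z)=\frac{|z|}{1+|z|},\qquad d(z)=zg'(z)=|z|\rho(z).
$$
The function $g$ is even and convex, with $|g'|=\rho$ and $g''=(1-\rho)^2$. We also need
$$
f(z)=g(z)-2g(z/2),\qquad b(z)=d(z)/4-f(z),
$$
$$
c(y,z)=2g(y/2)+2g(z/2)-2g\big((y+z)/2\big).
$$

**Lemma 3.** For all real $y,z$ and all $\sigma\ge0$:

- (i) $d(z)/2\le g(z)\le d(z)\le|z|\le\sqrt{d(z)}+d(z)$, and $2g-d$ is convex.
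- (ii) $f(z)=\ln(1+d(z)/4)$, $\;f(z)^2\le2b(z)$, and $\sigma\big(g(z)-d(z)/2\big)\le b(z)+2\sigma^2d(z)$.
- (iii) $c(y,z)\le-yz/2+|y|\,d(z)+|z|\,d(y)$ and $c(y,z)^2\le7\,d(y)\,d(z)$.

*Proof.* For (i) and (ii) we may assume $z\ge0$, and we omit the argument $z$.

(i) Differentiation gives $(2g-d)'=\rho^2$ on $[0,\infty)$, which is non-negative and increasing. Hence the even function $2g-d$ is convex, and
$$
0\le g-d/2\le z\rho^2/2=d\rho/2. \tag{1}
$$
As $\rho\le1$, this gives $d/2\le g\le d\le z$. The identity $z^2=d+dz$ gives $z\le\sqrt d+d$.

(ii) We have $f=\ln\frac{(1+z/2)^2}{1+z}=\ln(1+d/4)$, so $b=e^f-1-f\ge f^2/2$. Moreover, $b$ is the value of $g$ at $d/4$. By (i), $g(w)\ge w^2/(2+2w)$ for $w\ge0$, and thus
$$
b\ge\frac{d^2}{8(4+d)}=\frac d8\cdot\frac{z^2}{(2+z)^2}\ge\frac{d\rho^2}{32}.
$$
The last claim follows from (1) and $\sigma\rho/2\le\rho^2/32+2\sigma^2$.

(iii) We use
$$
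c(y,z)=-2\int_0^{y/2}\!\!\int_0^{z/2}g''(\alpha+\beta)\,\mathrm d\beta\,\mathrm d\alpha .
$$
On the domain of integration, $|\alpha+\beta|\le\max\{|y|,|z|\}$, so $0\le1-g''\le2(\rho(y)+\rho(z))$. Therefore $|c(y,z)+yz/2|\le|yz|(\rho(y)+\rho(z))$, which gives the first claim.

For the second claim, let $|z|\le|y|$. The integral shows $|c|\le|yz|/2$. Since $g$ is $1$-Lipschitz, we also have $|c|\le2|z|$. As $\min\{|y|/2,2\}\le\frac52\rho(y)$, we get $c^2\le\frac{25}4z^2\rho(y)^2\le7\,d(y)d(z)$. ∎

For a real vector $x\ne0$ and $k>0$, let $\lambda_k(x)$ be the unique $\lambda>0$ with $\sum_u g(\lambda x_u)=k$. Our potential is
$$
W_k(x)=\lambda_k(x)/\sqrt k .
$$
Since $g(z)\le|z|$, we have
$$
W_k(x)\ge\sqrt k/\|x\|_1. \tag{2}
$$
A small $k$ keeps the error per step small, while a large $k$ makes (2) strong. The next lemma therefore allows $k$ to grow.

**Lemma 4.** Let $48\le k\le n/2$, $\;0\le\sigma\le1$, and $k'=k(1+\sigma/n)$. Let $x\in\mathbb R^n\setminus\{0\}$ have sum zero. There is a set of at most $224$ unordered *bad* pairs, depending only on $x$ and $k$, with the following property. Draw a uniformly random pair, and obtain $x'$ by changing its two entries in any way that preserves their sum. Then $x'\neq0$ unless the pair is bad, and
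$$
\mathbb E\big[W_{k'}(x')\,\mathbf 1_{\text{pair not bad}}\big]\le W_k(x)\exp\left(\frac1n\Big(\frac12+2\sigma^2+O\big(\sqrt{k/n}\big)\Big)\right).
$$

*Proof.* Convexity reduces the problem to an exact even split, whose effect we expand to second order. The slack $b$ in the first-order term will pay both for the second-order term and for the growth of $k$.

By scaling, assume $\lambda_k(x)=1$. Put $D=\sum_u d(x_u)$ and $B=\sum_u b(x_u)\ge0$. Lemma 3(i) gives $k\le D\le2k\le n$. With the Cauchy–Schwarz inequality it also gives
$$
\|x\|_1\le\sqrt{nD}+D=O(\sqrt{nk}).
$$
Furthermore, $\sum_u x_u^2=\sum_u d(x_u)(1+|x_u|)\le D(1+\|x\|_1)$. Since $x$ has sum zero, Lemma 3(iii) yields
$$
\sum_{u<v}c(x_u,x_v)\le\frac14\sum_u x_u^2+D\|x\|_1=O(D\sqrt{nk}),\qquad \sum_{u<v}c(x_u,x_v)^2\le\frac72D^2. \tag{3}
$$
Call $\{u,v\}$ bad if $c(x_u,x_v)>D/8$. By (3), there are at most $224$ bad pairs.

Let $\{u,v\}$ be the random pair, and let $\bar x$ arise from $x$ by replacing both entries with their mean. This decreases the sum of the $g$-values by
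$$
J=f(x_u)+f(x_v)+c(x_u,x_v)\ge0 .
$$
Each node is selected with probability $2/n$, and the $f$-values sum to $D/4-B$. Using (3), $f^2\le2b$, and $J^2\le3\big(f(x_u)^2+f(x_v)^2+c(x_u,x_v)^2\big)$, we obtain
$$
\frac{\mathbb E[J]}D\le\frac1n\Big(\frac12-\frac{2B}D+O\big(\sqrt{k/n}\big)\Big),\qquad
\frac{\mathbb E[J^2]}{D^2}\le\frac{12B}{nD^2}+O(n^{-2}). \tag{4}
$$
Let $\delta=k'-k=\sigma k/n$. Summing the last inequality of Lemma 3(ii) over all nodes gives
$$
\frac\delta D\le\frac1n\Big(\frac\sigma2+\frac BD+2\sigma^2\Big). \tag{5}
$$

Suppose that the pair is not bad. Since $D\ge48$, every $f$-value is at most $\ln(1+D/4)\le D/16$, so $J\le D/4$. Convexity of $2g-d$ implies $\sum_w d(\bar x_w)\ge D-2J$. Convexity of $g$ gives $g(\lambda z)\ge g(z)+(\lambda-1)d(z)$. Hence, for every $\lambda\ge1$ and every admissible $x'$,
$$
\sum_w g(\lambda x'_w)\ge\sum_w g(\lambda\bar x_w)\ge k-J+(\lambda-1)(D-2J).
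$$
It follows that $x'\ne0$ and
$$
\lambda_{k'}(x')\le1+\frac{J+\delta}{D-2J}\le1+\frac JD+\frac\delta D+\frac{4J^2}{D^2}+\frac{4\delta J}{D^2}.
$$

The right-hand side is non-negative for bad pairs too, so we may take its expectation over all pairs. The last term contributes $O(n^{-2})$, because $\delta/D\le1/n$ and $\mathbb E[J]/D=O(1/n)$. By (4) and (5), the terms involving $B$ add up to
$$
\frac{B}{nD}\Big(-2+1+\frac{48}D\Big)\le0 .
$$
Therefore
$$
\mathbb E\big[\lambda_{k'}(x')\mathbf 1_{\text{pair not bad}}\big]\le1+\frac1n\Big(\frac12+\frac\sigma2+2\sigma^2+O\big(\sqrt{k/n}\big)\Big).
$$
Finally, $\sqrt{k/k'}\le\exp(-\sigma/(2n)+O(n^{-2}))$. Multiplying the two bounds cancels the term $\sigma/2$ and proves the lemma. ∎

We now iterate Lemma 4. We keep $k$ close to a constant for most of a long run and raise it to $\Theta(n)$ near the end.

**Lemma 5.** Let $R=n\Delta$ if $\ell(0)$ is the split vector, and let $R=\Delta$ if $\ell(0)$ is any other vector of discrepancy $\Delta$. There is a constant $C_0$ such that, for every online rule, every time $t$, and every $L>0$,
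$$
\Pr\big[\|x(t)\|_1\le L\big]\le C_0\,\frac LR\exp\Big(\frac t{2n}+\frac{C_0t}{n^{3/2}}\Big)+\frac{C_0t}{n^2}.
$$

*Proof.* For $0\le s\le t$, put
$$
r_s=5+\frac{t-s}n,\qquad k_s=48+\frac n{r_s^4}.
$$
Then $48\le k_s\le n/2$. Write $k_{s+1}=k_s(1+\sigma_s/n)$. Since
$$
1\le\frac{k_{s+1}}{k_s}\le\Big(1+\frac1{nr_{s+1}}\Big)^4\le1+\frac5{nr_{s+1}},
$$
we have $0\le\sigma_s\le5/r_{s+1}\le1$. Also, $\sqrt{k_s/n}\le\sqrt{48/n}+r_s^{-2}$ and $\frac1n\sum_s r_s^{-2}=O(1)$.

Let $\mathcal G$ be the event that no step $s<t$ selects a pair that is bad for $x(s)$ and $k_s$. It fails with probability at most $224t/\binom n2$. The rule is online, so each pair is uniform given the history. Applying Lemma 4 to each step gives
$$
\mathbb E\big[W_{k_t}(x(t))\mathbf 1_{\mathcal G}\big]\le W_{k_0}(x(0))\exp\Big(\frac t{2n}+O\big(1+t\,n^{-3/2}\big)\Big).
$$
By (2) and $k_t\ge n/625$, the inequality $\|x(t)\|_1\le L$ implies $W_{k_t}(x(t))\ge\sqrt n/(25L)$ on $\mathcal G$. The lemma follows from Markov's inequality once we show that $W_{k_0}(x(0))=O(\sqrt n/R)$.

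Let $\lambda=\lambda_{k_0}(x(0))$. If the discrepancy is $\Delta$, some node has $|x_u(0)|\ge\Delta/2$. Lemma 3(i) gives $d(\lambda\Delta/2)\le2k_0$ and hence $\lambda\Delta/2\le4k_0$. So $W_{k_0}(x(0))\le8\sqrt n/\Delta$.

In the split vector, at least $n/2$ nodes have $|x_u(0)|\ge q\ge\Delta/4$. Hence $d(\lambda q)\le4k_0/n\le2$, and Lemma 3(i) gives $\lambda q\le6\sqrt{k_0/n}$. So $W_{k_0}(x(0))\le24/(\Delta\sqrt n)$. ∎

### 2.2 Phase 2: The Last Surplus Tokens

In this phase we use that tokens are indivisible. A token above level $a$ can drop to that level only when its node meets a node with load below $a$. If the average is about $a-1/2$ and the surplus is small, the total deficit is only about $n/2$. A rule may concentrate the surplus or the deficit on few nodes, but the next lemma shows that this does not help.

**Lemma 6.** Let $a$ be an integer with $n(a-\varnothing)\le(n+1)/2$, and let $H(t)=\sum_u(\ell_u(t)-a)^+$. For every online rule, conditioned on any history up to time $s$,
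$$
\Pr[H(s+t)=0]\le e^{t/n}\Big(\frac1{H(s)+1}+\frac2{n-1}\Big).
$$
This remains true if negative loads are allowed.

*Proof.* We track $\varphi=1/(H+1)$. Fix a state with $H\ge1$. Let $h_u=(\ell_u-a)^+$ be the surplus and $h'_u=(a-\ell_u)^+$ the deficit of node $u$. The total deficit is
$$
H'=H+n(a-\varnothing)\le(H+1)+\frac{n-1}2 .
$$
A step can decrease $H$ only if a node $u$ with $h_u\ge1$ meets a node $v$ with $h'_v\ge1$. The decrease is then at most $r=\min\{h_u,h'_v\}$. Since $1\le r\le H$, we have $r(H+1-r)\ge H$. So $\varphi$ increases by at most
$$
\frac r{(H+1)(H+1-r)}\le\frac{r^2}{H(H+1)}\le\frac{h_uh'_v}{H(H+1)}.
$$
Averaging over all pairs, the expected increase is at most
$$
\frac{H'}{(H+1)\binom n2}\le\frac\varphi n+\frac2{n(n-1)}.
$$
This bound also holds for $H=0$, where $\varphi=1$ cannot increase. Thus the expectation of $\varphi+2/(n-1)$ grows by a factor of at most $1+1/n$ per step. The claim follows because $\varphi=1$ whenever $H=0$. ∎

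*Proof of Theorem 2.* We may assume that the rule moves no tokens after time $T$. Let $C\ge4C_0$.

(a) Put
$$
t_1=\big\lceil2n\ln\Delta-2\gamma n/3-4C_0\sqrt n\ln\Delta\big\rceil^+,\qquad t_2=\big\lceil n\ln n-\gamma n/3\big\rceil^+ .
$$
It suffices to bound $\Pr[T\le t_1+t_2]$. Consider
$$
H_+=\sum_u(\ell_u-q-1)^+\qquad\text{and}\qquad H_-=\sum_u(q-\ell_u)^+ .
$$
If both are positive, the discrepancy is at least $3$.

We claim that both are at least $(n-1)/2$ at time $t_1$, except with probability $O(e^{-\gamma/3}+(\ln\Delta)/n)$. If $t_1=0$, both equal $q\lfloor n/2\rfloor$ and the claim holds. Otherwise, $t_1\le2n\ln\Delta+1$ and
$$
\frac{t_1}{2n}+\frac{C_0t_1}{n^{3/2}}\le\ln\Delta-\frac\gamma3+O(1).
$$
By Lemma 5, $\|x(t_1)\|_1>4n$ except with the claimed probability. The positive and negative deviations each make up half of $\|x\|_1$, and $q<\varnothing<q+1$. Hence $H_\pm(t_1)\ge\|x(t_1)\|_1/2-n>n$, which proves the claim.

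Now apply Lemma 6 to $\ell$ with $a=q+1$, and to $-\ell$ with $a=-q$. Its hypothesis holds because $n(q+1-\varnothing)=\lceil n/2\rceil$ and $n(\varnothing-q)=\lfloor n/2\rfloor$. Given the event of the claim, the probability that $H_+$ or $H_-$ vanishes at time $t_1+t_2$ is at most
$$
\frac{8e^{t_2/n}}{n-1}=O\Big(e^{-\gamma/3}+\frac1n\Big).
$$
This proves (a) for a sufficiently large $C$.

(b) Put $t=\lceil2n\ln(\Delta/n)-\gamma n-4C_0\sqrt n\ln\Delta\rceil^+$. If $t=0$, then $T>t$ because $\Delta\ge3$. Otherwise, $T\le t$ implies $\|x(t)\|_1\le2n$. By Lemma 5 with $R\ge\Delta$, this has probability $O(e^{-\gamma/2}+(\ln\Delta)/n)$. ∎

### 2.3 Matching Upper Bounds

We begin with even splitting. The proof uses the coupling idea of [8] and the negation symmetry of [4].

**Lemma 7.** Under even splitting with initial discrepancy at most $\Delta$, the loads at time $t$ are almost perfectly balanced with probability at least $1-n\Delta^2e^{-t/n}$.

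*Proof.* Let $a$ be the rounded average. Add at most one token to each node so that the total becomes $na+\lfloor n/2\rfloor$, and run this second process with the same ordered pairs. Even splitting is monotone, so the second process dominates the first at every node.

Let $z_u$ be the load of $u$ in the second process minus $a$, and put $Q=\sum_u z_u(z_u-1)$. Each summand is non-negative. The potential of the second process is $\Phi=Q+\lfloor n^2/4\rfloor/n$.

A step on $\{u,v\}$ decreases $\Phi$, and hence $Q$, by $\frac12\big((z_u-z_v)^2-\mathbf 1_{z_u-z_v\text{ odd}}\big)$. At most $\lfloor n^2/4\rfloor$ pairs have an odd difference, and $\sum_{u<v}(z_u-z_v)^2=n\Phi$. So the expected decrease is at least $(nQ/2)/\binom n2\ge Q/n$.

Initially, $Q\le n(\Delta+1)^2/4\le n\Delta^2$. A load above $a+1$ in the first process forces $Q\ge2$, so it occurs at time $t$ with probability at most $n\Delta^2e^{-t/n}/2$. Negating all loads and reversing all pairs gives the same bound for a load below $a-1$. ∎

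The next rule removes the dependence on $\Delta$. Its first stage ensures that no node is later asked for tokens it does not have.

**Lemma 8.** There is an online rule that reaches almost perfect balance from every initial vector in at most $n^2+O(n\log n)$ expected steps.

*Proof.* If $\varnothing<n^2$, the discrepancy is below $n^3$ and even splitting suffices by Lemma 7. Otherwise, fix targets $w_u\in\{\lfloor\varnothing\rfloor,\lceil\varnothing\rceil\}$ with sum $m$, and let
$$
\Gamma=\sum_u|\ell_u-w_u|\le\sqrt{n\Phi}+n .
$$

In the first stage, split evenly until $\Gamma\le\lfloor\varnothing\rfloor$. As shown in [4], one step of even splitting leaves an expected potential of at most $(1-1/n)\Phi+1/2$. Every state has $\Phi\le m^2$. So after $\lceil5n\ln n\rceil$ steps from any state, $\mathbb E[\Phi]\le\varnothing^2/n^3+n/2$, and thus $\mathbb E[\Gamma]\le3\varnothing/n$. By Markov's inequality, each such block of steps ends the stage with probability at least $1/2$. The stage therefore takes $O(n\log n)$ expected steps.

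In the second stage, act only when both selected nodes are off target. Give one of them its target load and the other the remaining tokens. This never increases $\Gamma$, so all loads stay non-negative. The number $p$ of off-target nodes is never $1$, and it decreases with probability $\binom p2/\binom n2$ per step. It reaches $0$ in at most $\sum_{p=2}^n\binom n2/\binom p2=(n-1)^2$ expected steps. ∎

For completeness, we check that even splitting does not share this property in general (compare [5]).

**Lemma 9.** If $n$ is not a power of two and $\Delta\ge8n$, then $T^{\rm even}(n,\Delta)=\Omega(n\ln\Delta)$.

*Proof.* Place $2^r$ tokens on one node, where $r=\lfloor\log_2\Delta\rfloor$, and leave the others empty. Give each node a *depth*, initially $0$. When two nodes meet, both depths become their maximum plus $1$. By induction, a node of depth $i\le r$ has a load divisible by $2^{r-i}$. While all depths are below $h=r-1$, all loads are multiples of $4$. They cannot all be equal, since $n\nmid2^r$, so the discrepancy is at least $4$.

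Reaching depth $h$ requires a subsequence of $h$ steps in which consecutive pairs intersect. Within $t\le nh/24$ steps, this has probability at most
$$
\binom th\Big(\frac4n\Big)^{h-1}\le n\Big(\frac{4et}{nh}\Big)^h\le n2^{-h}\le\frac12 .\qquad∎
$$

*Proof of Theorem 1.* Summing the tail bound of Lemma 7 over $t$ gives the upper bound in (a). For the lower bound, start from the split vector and let $\tau_0=n\ln(n\Delta^2)-C\sqrt n\ln\Delta$. If $\tau_0>0$, Theorem 2(a) gives, for every online rule,
$$
\mathbb E[T]\ge\tau_0-\int_0^{\tau_0}\Pr[T\le s]\,\mathrm ds\ge\tau_0-3Cn-C\ln\Delta\cdot\ln(n\Delta^2).
$$
If $\tau_0\le0$, then $\mathbb E[T]\ge\tau_0$ trivially. Both $\sqrt n\ln\Delta$ and $\ln\Delta\cdot\ln(n\Delta^2)$ are $O(n+\ln^2\Delta)$, which proves (a).

By (a), there is a constant $\varepsilon>0$ such that $T^*(n,\Delta)\ge\frac12n\ln(n\Delta^2)$ whenever $\ln\Delta\le\varepsilon n$. Since $T^*$ is non-decreasing in $\Delta$, it is $\Omega(n^2)$ for all larger $\Delta$. Together with (a) and Lemma 8, this proves (b). Part (c) follows from (a) for $\Delta<8n$ and from Lemma 9 otherwise. ∎
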